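# The Price of a Finite Battery in Age Minimization with Age-Dependent Distortion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Wang and Shroff found the age-optimal policy of an access point that fuses measurements from $M$ sensors, under an average energy budget and a distortion requirement that tightens with age. We ask how much of this optimum survives when the budget is enforced by a finite battery with a constant recharge rate. For a constant requirement, the loss vanishes as the battery grows, uniformly in the sensors and the budget. For a two-level requirement this fails: given any factor $K$, there are systems with a fixed budget that need a battery of order $2^M$ to come within $K$ of the optimum.

We then determine the worst-case loss in the large-battery limit. Let the battery hold $y$ times the energy that arrives during one mean delivery time under the strictest requirement. The worst-case age ratio is exactly $1+1/y$ on a reliable link, and exactly $1+1/(y-1+e^{-y})$ over all erasure probabilities. If the recharge rate exceeds the budget by a fraction $\gamma$ and the erasure probabilities are fixed, then a battery linear in $M$ achieves any factor above $1+1/\gamma$. Any smaller factor still needs an exponential battery in the worst case.

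## I. Introduction

The age of information [2] measures how long ago the freshest update at a monitor was generated. When age is minimized on a battery-powered device, the energy limit is often written as a bound on the long-term transmission rate. Such a bound lets the device carry any amount of unused energy forward. One expects a moderate battery to be almost as good. We show that this can fail badly when older information must be replaced by better information, and we measure the failure.

### A. Problem and Applications

We work in the model of Yao, Wang and Shroff [1]. An access point receives a random number of measurements in each slot. It may forward their fusion only if that number reaches a level that grows with the age at the monitor. The policy of [1] is optimal under an average energy constraint. Our question is how far its guarantee extends to a constraint that holds in every time window. Two settings call for this.

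*Example 1: a rechargeable gateway.* A gateway receives a steady trickle of power. Whatever arrives while its battery is full is lost.

*Example 2: a policed uplink.* An operator limits the gateway with a token bucket, which fixes both a rate and a burst size.

### B. Related Works

Bastopcu and Ulukus [3] studied age-dependent distortion constraints with controllable processing times. The work [1] treats random sample quality and an energy budget, and proves that a mixture of threshold policies is optimal. Neither work has a battery.

Batteries have been studied in depth without distortion constraints. Feng and Yang [4] showed that an infinite battery attains the average-rate bound over an erasure channel. For Poisson energy arrivals, Wu, Yang and Wu [5] proved an age gap of $O((\log B/B)^2)$ at capacity $B$, and the optimal finite-battery policies were found in [6], [7]. Vanishing gaps for utility maximization appear in [8], [9]. Delfani and Pappas [10] replace rate constraints in freshness problems by token buckets, and report convergence to the constrained optimum as the bucket grows.

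These convergence results fix the system before the battery grows. To our knowledge, no earlier work gives a finite-battery lower bound for the model of [1], or an upper bound that is uniform over distortion functions.

**Table I. Related works**

| Ref. | Energy constraint | Distortion requirement | Comparison with the average-rate optimum |
|---|---|---|---|
| [1] | Average rate | Age-dependent | Finds that optimum |
| [4] | Infinite battery | None | No loss |
| [5], [8] | Finite battery | None | Gap $O((\log B/B)^2)$ in a fixed system |
| [10] | Token bucket | None | Numerical convergence |
| This paper | Finite battery | Age-dependent | Sharp worst-case ratios for large batteries |

We borrow two ideas. Slowing down when the battery is low comes from [5], [8]. Virtual queues and drift-plus-penalty inequalities are standard [11].

### C. Key Contributions

- We construct two-level systems in which every policy needs a battery exponential in the number of sensors to come within a prescribed factor of the optimum of [1] (Theorem 1).
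- We prove matching lower and upper bounds on the worst-case ratio for large batteries (Theorems 2 and 3). They are exact for a reliable link, for erasure probabilities above an explicit value, and for the worst erasure probability (Corollary 1).
- We show that a surplus $\gamma$ in the recharge rate removes the need for an exponential battery, down to the sharp factor $1+1/\gamma$ (Theorems 1 and 4).
- We show that the obstruction disappears when the distortion requirement is constant (Theorem 5).

## II. System Model

### A. Age and distortion requirement

In slot $t$, the measurement of sensor $m\in\{1,\dots,M\}$ is erased with probability $q_m$, independently across sensors and slots. The access point observes the number $\Lambda_t$ of received measurements and chooses $u_t\in\{0,1\}$, where $1$ means transmit.

A transmission is erased with probability $p\in[0,1)$, independently of everything else. The access point learns the outcome at the end of the slot. We write $s=1-p$. The age starts at $\Delta_1=1$, returns to $1$ after a delivery, and otherwise grows by one per slot.

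The distortion requirement is $\Lambda_t\ge u_tD(\Delta_t)$. Here $D$ is nondecreasing, with values $1\le h_1<\dots<h_L\le M$. We put $F(h)=\mathbb P(\Lambda_t\ge h)$ and assume $F(h_L)>0$. A slot is *admissible* if $\Lambda_t\ge D(\Delta_t)$. Policies are causal, may be randomized, and transmit only in admissible slots.

### B. Energy constraints

The constraint of [1] is
$$\bar E(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=1}^Tu_t\le E_{\max},\qquad E_{\max}\in(0,1].$$
A battery with capacity $B\ge1$ and recharge rate $E$ instead requires
$$Q_1=B,\qquad u_t\le Q_t,\qquad Q_{t+1}=\min\{B,\;Q_t-u_t+E\}.\tag{1}$$
Equivalently, any $n$ consecutive slots contain at most $B+E(n-1)$ transmissions.

### C. Optimization problems

Let $\bar A(\pi)=\limsup_{T\to\infty} T^{-1}\mathbb E_\pi\sum_{t\le T}\Delta_t$.

*Problem 1 (average budget [1]):* $\bar A^\star$ is the infimum of $\bar A(\pi)$ subject to $\bar E(\pi)\le E_{\max}$.

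*Problem 2 (finite battery):* $\bar A_B(E)$ is the infimum of $\bar A(\pi)$ subject to (1).

Clearly $\bar A_B(E_{\max})\ge\bar A^\star$. We bound their ratio in terms of
$$b=sB,\qquad \rho=\frac{E_{\max}}{F(h_L)},\qquad G(y)=y-1+e^{-y}.$$
A delivery takes $1/s$ transmissions on average, so $b$ is the capacity measured in deliveries. In the same unit, $\rho$ is the energy that arrives during $1/(sF(h_L))$ slots, the mean delivery time under the strictest requirement.

## III. Cycle Formulation

A *cycle* starts in a slot of age $1$ and ends with the next delivery. A cycle of $X$ slots contributes $X^2/2$ to $\sum_t(\Delta_t-\frac12)$. If it ends almost surely, its number $N$ of transmissions is geometric with mean $1/s$. Define
$$\mu=\frac1{sE_{\max}},\qquad x=\frac X\mu,\qquad g=sN.$$
Then $\mathbb Eg=1$ and $\operatorname{Var}g=p$. At recharge rate $(1+\gamma)E_{\max}$, the *deficit* $\omega_t=s(B-Q_t)\in[0,b]$ satisfies
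$$\omega_{t+1}=\big(\omega_t+su_t-(1+\gamma)/\mu\big)^+.\tag{2}$$

A cycle has *threshold* $k$ if the access point transmits in exactly the admissible slots of age at least $k$. Let $X_k$ be its length. If thresholds are drawn i.i.d. across cycles, the renewal-reward theorem gives
$$\bar E=\frac{E_{\max}}{\mathbb Ex},\qquad \bar A=\frac12+\mu\,\frac{\mathbb Ex^2}{2\,\mathbb Ex}.\tag{3}$$

We use the structural result of [1, Theorems 1 and 2] in the following form.

**Lemma 1.** *If $\mathbb EX_1\le\mu$, then Problem 1 is solved by a per-cycle mixture of thresholds $k$ and $k+1$ with $1\le k\le\mu$ and $\mathbb Ex=1$. Otherwise it is solved by threshold $1$.*

*Proof.* A short direct proof is in Appendix A. ∎

In the first case we say that the budget *binds*. In the second case, lowering $E_{\max}$ to $1/(s\,\mathbb EX_1)$ makes it bind. This keeps $\bar A^\star$ and $b$, decreases $\rho$, and cannot decrease $\bar A_B$. We may therefore assume a binding budget in all upper bounds.

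## IV. The Price of a Finite Battery

### A. Lower bounds

A *two-level system* has $M\ge2$ sensors with $q_m=q$, and an integer deadline $\delta\ge1$. It requires $D(\Delta)=1$ for $\Delta\le\delta$ and $D(\Delta)=M$ for $\Delta>\delta$. A cycle longer than $\delta$ slots is an *outage*.

**Theorem 1.**

*(i) Fix $p\in[0,1)$, $\gamma\ge0$ and $1\le K<1+1/\gamma$, where $1/0=\infty$. For every sufficiently small fixed $E_{\max}$ and all large $M$, there is a two-level system with $q=1/2$ in which*
$$\bar A_B\big((1+\gamma)E_{\max}\big)>K\bar A^\star\qquad\text{for all } 1\le B\le E_{\max}^2\,2^M.$$

*(ii) Fix $\delta\ge1$. In the two-level system with $p=0$, $q=1/3$ and $E_{\max}=1/(\delta+2^{-M})$, we have $\bar A^\star\le(\delta+1)/2+o(1)$ as $M\to\infty$, whereas*
$$\bar A_B(E_{\max})\ge\frac{(9/8)^M}{2(\delta+1)^2(B+2)}.$$

*Proof.* The proof is in Appendix C. ∎

**Remark.** In these systems, the average constraint allows frequent updates to be paid for with energy saved during rare, long outages. A finite battery keeps only part of that energy. The access point then has to enter outages more often.

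The next theorem concerns a battery comparable to the energy of one outage.

**Theorem 2.** *Fix $y>0$ and $p\in[0,1)$. There is a sequence of two-level systems, with budgets depending on $M$ and with $b=y\rho\to\infty$, such that*
$$\liminf_{M\to\infty}\frac{\bar A_B(E_{\max})}{\bar A^\star}\ge\begin{cases}1+1/y,&p=0,\\[2pt] 1+p/G(y),&p>0.\end{cases}$$

*Proof.* The proof is in Appendix D. ∎

### B. Matching upper bounds

**Theorem 3.** *Fix $y>0$. Every system with $b\ge y\rho$ satisfies*
$$\frac{\bar A_B(E_{\max})}{\bar A^\star}\le1+\max\Big\{\frac1y,\ \frac p{G(y)}\Big\}+o(1)\qquad\text{as } b\to\infty,$$
*where the $o(1)$ term depends only on $b$ and $y$.*

*Proof.* The proof is in Appendix F. ∎

Define
$$\mathrm{Price}_p(y)=\limsup_{b\to\infty}\ \sup\ \frac{\bar A_B(E_{\max})}{\bar A^\star},$$
where the supremum is over all systems with erasure probability $p$ and $sB=b\ge y\rho$. Define $\mathrm{Price}(y)$ in the same way, with the supremum also taken over $p$. Since $G(y)<y$, Theorems 2 and 3 give the following.

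**Corollary 1.** *For every $y>0$,*
$$\mathrm{Price}_0(y)=1+\frac1y,\qquad \mathrm{Price}(y)=1+\frac1{y-1+e^{-y}}.$$
*Moreover, $\mathrm{Price}_p(y)=1+p/G(y)$ whenever $p\ge G(y)/y$, and in particular whenever $y\le2p$.*

**Remark.** At $y=1$, the two displayed prices are $2$ and $1+e$. As $y\to0$, the price grows like $1/y$ on a reliable link and like $2p/y^2$ on a link with fixed $p>0$. Intuitively, retransmissions make the battery level diffuse, so the time between forced outages is quadratic in the capacity.

For $0<p<G(y)/y$ we do not determine $\mathrm{Price}_p(y)$ exactly. It lies between $1+p/G(y)$ and $1+1/y$.

Extra power can take the place of extra storage.

**Theorem 4.** *Fix $\gamma>0$ and $K>1+1/\gamma$. There is a constant $c=c(\gamma,K)$ such that every system with $b\ge c\ln(2+\rho)$ satisfies*
$$\bar A_B\big((1+\gamma)E_{\max}\big)\le K\bar A^\star.$$

*Proof.* The proof is in Appendix G. ∎

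If all $q_m\le q<1$, then $\rho\le(1-q)^{-M}$. For fixed $p$ and $q$, a battery of size $O(M)$ therefore achieves any factor above $1+1/\gamma$. By Theorem 1(i), any factor below it can require size $\Omega(2^M)$ when $q=1/2$.

### C. Special case: constant distortion

**Theorem 5.** *There is an absolute constant $b_0$ such that every system with constant $D$ and $b\ge b_0$ satisfies $\bar A_B(E_{\max})\le(1+19/b)\bar A^\star$.*

*Proof.* The proof is in Appendix F. ∎

This bound does not depend on $M$, on the sensor channels or on the budget. The exponential storage requirement is thus caused by the tightening of the requirement with age.

## V. A Battery-Aware Scheduler

All upper bounds use one scheduler, described here for recharge rate $E_{\max}$. Its parameters are $\epsilon\in(0,1]$ and a reserve $H\ge1$ with $C=b-2H\ge2$.

It also takes a *threshold rule*, which assigns a possibly random threshold to each $w\in[0,b]$. The threshold must be at most $b\mu$, and it must exceed $(1+\epsilon)\mu$ when $w>C$.

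> **Algorithm 1.** Start with virtual deficit $w=0$. In each cycle:
>
> 1. Draw the threshold assigned to $w$. Set $n(w)=\lfloor(C+H-\max\{w,C\})/s\rfloor$.
> 2. Follow this threshold for at most $n(w)$ transmissions. If one succeeds, end the cycle and set $w\leftarrow(w+g-x)^+$.
> 3. Otherwise perform a *rescue*: keep the threshold, but transmit only when the battery is full. After the delivery, set $w\leftarrow0$.

The next lemma lets us analyze a threshold rule as if the battery never ran out.

**Lemma 2.** *For $w\in[0,b]$, let $(x,g)$ describe a cycle run with the threshold assigned to $w$ and with no battery constraint. Let $\lambda\ge0$, and let $V\ge0$ be nondecreasing. Suppose that for all such $w$ we have $\mathbb Ex\ge1$ and*
$$\mathbb E\big[x^2/2-\lambda x+V((w+g-x)^+)-V(w)\big]\le0.\tag{4}$$
*Suppose also that*
$$e^{\epsilon H/2}\ge400\,\epsilon^{-2}b^3(1+\rho)^2.\tag{5}$$
*Then Algorithm 1 satisfies (1) and has average age at most $\frac12+\mu(\lambda+3/b)$.*

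*Proof.* The proof is in Appendix E. ∎

## VI. Conclusion

Under a constant distortion requirement, a moderate battery nearly attains the optimum of [1]. Under a requirement that tightens with age, the storage needed in the worst case scales with the energy that arrives during an outage, and this can be exponential in the number of sensors. We found the exact large-battery price for reliable links and for sufficiently lossy ones, together with the sharp factor bought by surplus power. The exact price for $0<p<G(y)/y$ remains open.

## References

[1] G. Yao, C.-C. Wang and N. B. Shroff, "Age minimization with energy and distortion constraints," ACM MobiHoc, 2023. arXiv:2302.13479.

[2] S. Kaul, M. Gruteser, V. Rai and J. Kenney, "Minimizing age of information in vehicular networks," IEEE SECON, 2011.

[3] M. Bastopcu and S. Ulukus, "Age of information for updates with distortion: Constant and age-dependent distortion constraints," arXiv:1912.13493.

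[4] S. Feng and J. Yang, "Age of information minimization for an energy harvesting source with updating erasures: With and without feedback," arXiv:1808.05141.

[5] X. Wu, J. Yang and J. Wu, "Optimal status update for age of information minimization with an energy harvesting source," arXiv:1706.05773.

[6] B. T. Bacinoglu, Y. Sun, E. Uysal and V. Mutlu, "Optimal status updating with a finite-battery energy harvesting source," arXiv:1905.06679.

[7] A. Arafa, J. Yang, S. Ulukus and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," arXiv:1806.07271.

[8] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage," arXiv:1009.0569.

[9] L. Huang and M. J. Neely, "Utility optimal scheduling in energy-harvesting networks," IEEE/ACM Trans. Networking, 2013.

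[10] E. Delfani and N. Pappas, "Optimizing information freshness in IoT systems with update rate constraints: A token-based approach," arXiv:2405.04431.

[11] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*, Morgan & Claypool, 2010.

## Appendix A: Proof of Lemma 1

Put $a_n=F(D(n))$ and suppose $\mathbb EX_1\le\mu$. Since $\mathbb EX_k\ge k$, some $k\le\mu$ has $\mathbb EX_k\le\mu<\mathbb EX_{k+1}$. Mix these thresholds so that $\mathbb EX=\mu$. The resulting stationary age distribution $z^\star$ satisfies
$$z_n^\star=1/\mu\quad(n\le k),\qquad z^\star_{n+1}=(1-sa_n)z^\star_n\quad(n>k).$$

Take any feasible policy with finite average age. Along a subsequence of horizons, the expected fraction of slots with age $n$ converges to some $z_n$, for every $n$. Finite average age gives tightness, so $\sum z_n=1$. Fatou's lemma gives $\bar A\ge\sum nz_n$. The two constraints imply
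$$z_1\le1/\mu,\qquad(1-sa_n)z_n\le z_{n+1}\le z_n.$$
If $z_n>z_n^\star$, then $n>k$, and by induction $z_i\ge z_i^\star$ for all $i\ge n$. Thus $z-z^\star$ is first nonpositive and then nonnegative. Both distributions have mass one, so $\sum nz_n\ge\sum nz_n^\star$.

If $\mathbb EX_1>\mu$, threshold $1$ is feasible. The same argument applies to its age distribution with $k=0$. ∎

## Appendix B: Tools for the Lower Bounds

In Appendices B–D the recharge rate is $(1+\gamma)E_{\max}$. We write $w$ and $w'$ for the true deficits at the starts of two consecutive cycles. "Every cycle" means every $w\in[0,b]$ and every causal way of running one cycle from $w$ that obeys (1) and has $\mathbb Ex^2<\infty$.

**Lemma 3.** *Let $\lambda\ge0$, and let $U$ be bounded on $[0,b]$. If every cycle satisfies*
$$\mathbb E\big[x^2/2-\lambda x+U(w')-U(w)\big]\ge0,$$
*then $\bar A_B((1+\gamma)E_{\max})\ge\frac12+\mu\lambda$.*

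*Proof.* Take a policy with finite average age. Then $\mathbb E\Delta_T$ is bounded along an infinite sequence of horizons $T$. For such a $T$, modify the policy after slot $T$ so that it transmits whenever both constraints allow. The cycle containing $T$ then has length $\Delta_T+S$, where the conditional second moment of $S$ is bounded independently of $T$ and of the past.

Sum the hypothesis over the cycles that start by slot $T$. Their total length is at least $T$, so
$$\mathbb E\sum_{t\le T}\Big(\Delta_t-\frac12\Big)+\mathbb E\Big[\Delta_TS+\frac{S^2}2\Big]\ge\mu\lambda T-O(1).$$
The second expectation is $O(1)$. Divide by $T$. ∎

Now consider a two-level system. Let $\mathcal O$ be the outage event, and put
$$j=\delta/\mu,\qquad Y=(x-j)^+.$$
Let $g_0$ be $s$ times the number of transmissions made at ages up to $\delta$. Each succeeds with probability $s$, so
$$\mathbb Eg_0=1-\mathbb P(\mathcal O).\tag{6}$$

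Let $\theta$ be $1/\mu$ times a geometric variable with success probability $sF(M)$. Then
$$\mathbb E\theta=\rho,\qquad \mathbb E\theta^2/2=\big(1-sF(M)/2\big)\rho^2.$$
As $F(M)\to0$, we have $\mathbb P(\theta>u)-e^{-u/\rho}\to0$ uniformly in $u\ge0$.

Under thresholds at most $\delta+1$, the law of $Y$ given $\mathcal O$ is that of $\theta$. By (3), any mixture of such thresholds with $\mathbb Ex\ge1$ shows that
$$\bar A^\star\le\tfrac12+\mu\big(j^2/2+\mathbb P(\mathcal O)\,\rho(\rho+j)\big).\tag{7}$$

The next lemma covers arbitrary behavior during an outage.

**Lemma 4.** *Let $V$ be convex and nondecreasing on $\mathbb R$, and constant on $(-\infty,0]$. For $\xi\ge0$, define*
$$\Gamma(v)=\mathbb E\big[\theta^2/2-\xi\theta+V(v-\theta)-V(v)\big].$$
*Then $\Gamma$ is nonincreasing. If $\Gamma(b)\ge0$, and $v\le b$ is determined by the cycle up to age $\delta$, then every cycle satisfies*
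$$\mathbb E\big[Y^2/2-\xi Y+V(v-Y)\big]\ge\mathbb E\big[V(v)+\mathbf 1_{\mathcal O}\Gamma(v)\big].$$

*Proof.* Monotonicity of $\Gamma$ follows from convexity of $V$.

Draw a channel state in every slot, whether or not it is used. Call a slot after the deadline *good* if all measurements arrive and the channel does not erase. Let $S_1<S_2<\cdots$ be the times of the good slots, measured from the deadline in units of $\mu$, and let $S_0=0$. The increments are independent copies of $\theta$, and $Y$ equals one of the $S_i$.

With $\phi(u)=u^2/2-\xi u+V(v-u)$,
$$\phi(Y)-\phi(0)=\sum_{i\ge1}\mathbf 1_{\{Y>S_{i-1}\}}\big(\phi(S_i)-\phi(S_{i-1})\big).$$
The event $\{Y>S_{i-1}\}$ is determined at time $S_{i-1}$. Given the past at that time, the $i$th increment has mean at least $\Gamma(v-S_{i-1})\ge\Gamma(v)\ge0$.

We may take expectations term by term, because $\phi$ is a sum of three monotone functions, each integrable at $Y$. Keeping only the term $i=1$ proves the claim. ∎

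## Appendix C: Proof of Theorem 1

**A general bound.** Suppose every cycle satisfies
$$\mathbb E\min\{x,j\}\le f_0+\nu\,\mathbb P(\mathcal O),\tag{8}$$
where $\nu\ge0$ and $\eta=1-(1+\gamma)f_0>0$. We claim that
$$\bar A_B\big((1+\gamma)E_{\max}\big)\ge\mu\lambda,\qquad \lambda=\frac{\mathbb E\theta^2/2}{\rho+\nu+\big(1+b+(1+\gamma)\nu\big)/\eta}.\tag{9}$$

Put $v=w+g_0-(1+\gamma)\min\{x,j\}$. By (2), the deficit after $\min\{X,\delta\}$ slots is at least $v$. Hence $v\le b$ and $w'\ge v-b\mathbf 1_{\mathcal O}$. With (6) and (8), this gives
$$\mathbb E[w'-w]\ge\eta-\big(1+b+(1+\gamma)\nu\big)\mathbb P(\mathcal O).$$
Apply Lemma 4 with $V=0$ and $\xi=\lambda$. Together with (8) and $f_0\le1$, it gives
$$\mathbb E[x^2/2-\lambda x]\ge\mathbb P(\mathcal O)\big(\mathbb E\theta^2/2-\lambda\rho\big)-\lambda\big(1+\nu\,\mathbb P(\mathcal O)\big).$$
Add $\lambda/\eta$ times the first inequality to the second. The right side becomes zero, so Lemma 3 with $U(w)=\lambda w/\eta$ proves (9).

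**Part (i).** Choose $0<f<1/(1+\gamma)$ with $1/(1-f)>K$, and put $k=\lfloor f\mu\rfloor$. Here $\rho=E_{\max}2^M$. Let $n_0$ be the largest integer $n\ge0$ with $\rho p^n\ge1$, using $0^0=1$. Set $\delta=k+n_0$. For fixed $E_{\max}$, we have $\delta=O(M)$.

To verify (8), condition on the measurement counts and on the policy's own randomness. Let $n$ be the number of transmissions the policy would make at ages up to $\delta$ if they all failed. The conditional outage probability is $p^n$. At most $\delta-n$ of the first $\min\{X,\delta\}$ slots are idle.

For $n<n_0$ we have $\rho p^n\ge p^{-(n_0-n)}\ge s(n_0-n)$. Thus $\delta-n\le k+\rho p^n/s$ for every $n$. The mean number of transmissions is at most $1/s$, so
$$\mathbb E\min\{X,\delta\}\le k+\big(1+\rho\,\mathbb P(\mathcal O)\big)/s.$$
This gives (8) with $f_0=f+E_{\max}$ and $\nu=E_{\max}\rho$. For small $E_{\max}$ we have $\eta>0$. Since $b\le E_{\max}\rho$, (9) gives, as $M\to\infty$,
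$$\bar A_B\big((1+\gamma)E_{\max}\big)\ge\frac{(1-o(1))\,\mu\rho}{1+E_{\max}+(2+\gamma)E_{\max}/\eta}.\tag{10}$$

To bound $\bar A^\star$, let $r=\lceil\sqrt\mu\rceil$. For small $E_{\max}$ we have $r<k$. Threshold $k-r$ has outage probability
$$(p+s2^{-M})^{n_0+r+1}\le\big(p^r+o(1)\big)/\rho.$$
For $p>0$ this uses $\rho p^{n_0+1}<1$ and $n_0=O(M)$. For $p=0$ it uses $r\ge1$.

Use threshold $\delta+1$ with probability $(1-(k-r)/\mu)/\rho$, and threshold $k-r$ otherwise. Then $\mathbb Ex\ge(k-r)/\mu+\mathbb EY\ge1$, and (7) gives
$$\bar A^\star\le\mu\rho\big(1-(k-r)/\mu+p^r+o(1)\big).\tag{11}$$
Divide (10) by (11). Letting $M\to\infty$ and then $E_{\max}\to0$, the resulting lower bound tends to $1/(1-f)>K$.

**Part (ii).** Here $\mu=\delta+2^{-M}$ and $\rho=(3/2)^M/\mu$. Threshold $\delta$ has outage probability $3^{-M}$ and $\mathbb Ex=1$. So (7) gives $\bar A^\star\le(\delta+1)/2+o(1)$.

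Condition (8) holds with $\gamma=0$, $f_0=j$, $\nu=0$ and $\eta=2^{-M}/\mu$. Since $\rho\le1/\eta$ and $\mathbb E\theta^2\ge\rho^2$, (9) gives
$$\bar A_B(E_{\max})\ge\frac{\mu\eta\rho^2}{2(B+2)}=\frac{(9/8)^M}{2\mu^2(B+2)}.$$
Finally, $\mu\le\delta+1$. ∎

## Appendix D: Proof of Theorem 2

Here $\gamma=0$ and $b=y\rho$. All estimates are as $M\to\infty$, and are uniform over cycles.

**Case $p=0$.** Fix any $\delta\ge1$. Take $q=2/5$ and $\mu=\delta+(2/3)^M$. Then $\rho=(5/3)^M/\mu$. The number $\ell=1-j=q^M\rho$ satisfies
$$\ell\to0,\qquad \ell\rho=(10/9)^M/\mu^2\to\infty.$$
Threshold $\delta$ has outage probability $q^M$ and $\mathbb Ex=1$. By (7), $\bar A^\star\le(1+o(1))\mu\ell\rho$.

Fix $0<\alpha<\alpha'<1/y$, and set
$$V(u)=\alpha'\big((u^+)^2/2+\rho u^+\big),\qquad \xi=\lambda=(1+\alpha)\ell\rho.$$
We have $\int_0^w(w-u+\rho)e^{-u/\rho}du=\rho w$ and $\lambda=o(\rho)$. Therefore
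$$\Gamma(w)=\rho^2-\alpha'\rho w+o(\rho^2)\qquad(0\le w\le b).$$
Let $V'$ denote the right derivative. Since $\alpha'y<1$ and $V'(w)=\alpha'(w+\rho)=O(\rho)$, we have $\Gamma(w)\ge V'(w)\ge0$ on $[0,b]$ for large $M$.

Put $v=w+g_0-\min\{x,j\}$. By (2), $v\le b$ and $w'\ge v-Y$. In an outage $g_0=0$, so $v\le w$ there. With $r=\mathbb P(X<\delta)$,
$$\mathbb P(\mathcal O)\ge(1-r)q^M,\qquad \mathbb E[v-w]\ge\ell+r/\mu-\mathbb P(\mathcal O).$$
Lemma 4 and convexity of $V$ now give
$$\mathbb E\big[Y^2/2-\lambda Y+V(w')\big]-V(w)\ge V'(w)\Big(\ell+\frac r\mu\Big)+(1-r)q^M\big(\Gamma(w)-V'(w)\big).$$
The right side is affine in $r$. At $r=0$ it equals $(1+\alpha'+o(1))\ell\rho$. At $r=1$ it is at least $\alpha'\rho/\mu$. Both values exceed $\lambda$ for large $M$.

Since $x^2/2-\lambda x\ge Y^2/2-\lambda Y-\lambda$, Lemma 3 applies with $U=V$. The ratio is therefore at least $1+\alpha-o(1)$. Let $\alpha\uparrow1/y$.

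**Case $p>0$.** Take
$$q=1/2,\qquad E_{\max}=2^{-2M/3},\qquad \delta=\lceil\mu\rceil+M^2.$$
Then $\rho=2^{M/3}$, $\mu=\rho^2/s$, $j\ge1$ and $(j-1)b\to0$. Threshold $\lceil\mu\rceil$ has $\mathbb Ex\ge1$ and outage probability at most $(1-s/2)^{M^2}$. By (7), $\bar A^\star\le(1+o(1))\mu/2$.

Fix $0<\alpha<\alpha'<1/G(y)$, and set
$$V(u)=\tfrac{\alpha'}2(u^++2)^2,\qquad \xi=\alpha p/2.$$
Since $\int_0^y(y-u)e^{-u}du=G(y)$,
$$\Gamma(b)=\big(1-\alpha'G(y)+o(1)\big)\rho^2\ge\alpha'(b+3)$$
for large $M$. Put $v=w+g_0-j$. Again (2) gives $v\le b$ and $w'\ge v-Y$.

Let $g'$ be an independent copy of $g$, and put $\tilde g=g_0+\mathbf 1_{\mathcal O}g'$. Then $\tilde g/s$ counts independent trials up to the first success. So $\tilde g$ has mean $1$ and variance $p$, whatever the policy does. Using $v\le b$ and $\mathbb Eg'^2\le2$,
$$\mathbb EV(w+\tilde g-j)\le\mathbb EV(v)+\alpha'(b+3)\,\mathbb P(\mathcal O).$$

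Also, $V(u)\ge\frac{\alpha'}2(u+2)^2$ for $u\ge-2$. For large $M$, Lemma 4 therefore gives
$$\begin{aligned}\mathbb E\big[Y^2/2-\xi Y+V(w')\big]&\ge\mathbb EV(w+\tilde g-j)\\&\ge\tfrac{\alpha'}2\big((w+3-j)^2+p\big)\\&\ge V(w)+\alpha'p/2-\alpha'(j-1)(b+2)\\&\ge V(w)+\xi j.\end{aligned}$$
Because $x\le j+Y$, it follows that
$$\mathbb E\big[Y^2/2+V(w')-V(w)\big]\ge\xi\,\mathbb Ex.$$

Next, $j\ge1$ gives $x^2/2\ge x-\frac12+Y^2/2$, and (2) gives $\mathbb E[w'-w]\ge1-\mathbb Ex$. Hence
$$\mathbb E\big[x^2/2+(w'-w)/2\big]\ge\mathbb Ex/2+\mathbb EY^2/2.$$
Add the last two displays. Lemma 3 then applies with $U(w)=V(w)+w/2$ and $\lambda=(1+\alpha p)/2$. The ratio is at least $1+\alpha p-o(1)$. Let $\alpha\uparrow1/G(y)$. ∎

## Appendix E: Proof of Lemma 2

Here $w$ is the virtual deficit and $\omega$ is the true one. A prime marks the value at the start of the next cycle.

**Feasibility.** We show by induction that $w\le C+H$ and $\omega\le w+H$ at the start of each cycle. Step 2 never lacks energy, because
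$$\omega+s\,n(w)\le w+H+s\,n(w)\le C+2H=b.$$
If Step 2 succeeds, then $g\le H$ and $w'\le C+H$. By (2),
$$\omega'\le\max\{\omega+g-x,\ g\}\le w'+H.$$
A rescue transmits only from a full battery. It ends with $w'=0$ and $\omega'\le s\le H$.

**Cost of a rescue.** Couple the actual cycle, of normalized length $\hat x$, with the unconstrained one. Use the same threshold, the same measurement counts, and the same outcome for the $i$th transmission. Then $\hat x\ge x$ and $w'\le(w+g-x)^+$, with equality unless a rescue occurs. A rescue occurs exactly when $g>C+H-\max\{w,C\}$.

In units of $\mu$ slots, a rescued cycle consists of:

- at most $b$ to reach the threshold;
- at most $2b$ for the first refill;
- fewer than $N$ later refills, each taking at most $2s$;
- $N$ waits for an admissible slot.

Each wait is dominated by a geometric time with success probability $F(h_L)$, so its normalized $L^2$ norm is at most $\sqrt2\,s\rho$. Given a rescue, $sN$ has $L^2$ norm at most $b+\sqrt2\le2b$, by memorylessness. Conditioning on $N$ and using Minkowski's inequality, we obtain
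$$\mathbb E[\hat x^2\mid\text{rescue}]\le49\,b^2(1+\rho)^2.$$

For $0<\beta\le\frac12$,
$$\mathbb Ee^{\beta g}=\frac s{e^{-\beta s}-p}\le\frac1{1-\beta}\le\min\{2,\ e^{\beta+\beta^2}\}.\tag{12}$$
Take $\beta=\epsilon/2$ and $\Theta(w)=e^{\beta(w-C)}$. By Markov's inequality, a rescue has probability at most $2e^{-\beta H}\max\{1,\Theta(w)\}$. With (5),
$$\mathbb E[\hat x^2/2;\ \text{rescue}]\le\frac{\epsilon^2}{8b}\max\{1,\Theta(w)\}.\tag{13}$$

**Drift.** If $w\le C$, then (12) gives $\mathbb E\Theta(w')\le2$. If $w>C$, then $w'\le w+g-1-\epsilon$, and (12) gives
$$\mathbb E\Theta(w')\le e^{-\epsilon^2/4}\Theta(w)\le(1-\epsilon^2/8)\Theta(w).$$
Put $U=V+\Theta/b$. In both cases, (4) and (13) yield
$$\mathbb E\big[\hat x^2/2-\lambda\hat x+U(w')-U(w)\big]\le3/b\le(3/b)\,\mathbb E\hat x.$$

Sum this over the cycles that start by slot $T$. Cycle lengths have uniformly bounded second moments, so the expected total length of these cycles is at most $T+O(\sqrt T)$. Since $U\ge0$,
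$$\mathbb E\sum_{t\le T}\Big(\Delta_t-\frac12\Big)\le\mu(\lambda+3/b)\big(T+O(\sqrt T)\big)+\mu^2U(0).$$
Divide by $T$. ∎

## Appendix F: Proofs of Theorems 3 and 5

Assume the budget binds. Fix $\epsilon\in(0,1]$, and put $j=1+\epsilon$ and $H=\sqrt b$. Since $\rho\le b/y$, condition (5) holds for large $b$. Every $o(1)$ below depends only on $b$, $y$ and $\epsilon$.

**Step 1: the threshold rule.** For $w\le C$, use the optimal mixture of Lemma 1, and call this the *normal mode*. For $w>C$, use threshold $\lfloor j\mu\rfloor+1\le3\mu$, and call this the *saving mode*.

In the normal mode, put $Y=(x-j)^+$, $\ell=\mathbb EY$ and $\lambda^\star=\mathbb Ex^2/2$. Then $\bar A^\star=\frac12+\mu\lambda^\star$. In the saving mode, write $x=j+J$ and put
$$R=\frac{\mathbb EJ^2}{2\,\mathbb EJ},\qquad R'=R+\frac3\epsilon,\qquad m=\epsilon+\mathbb EJ.$$

The normal thresholds do not exceed the saving threshold. So $Y$ given $Y>0$ has the law of $J$, and $\mathbb EY^2/2=R\ell$. Hence
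$$\lambda^\star=\tfrac12+\tfrac12\mathbb E(x-1)^2\ge\tfrac12+R\ell.\tag{14}$$
In the saving mode,
$$1+\mathbb Ex^2/2\le3+(2+R)\,\mathbb EJ\le R'm.\tag{15}$$

At ages above $j\mu$, both modes deliver with probability at least $sF(h_L)$ per slot. Thus $\mathbb E(Z-u)^+\le\rho\,\mathbb P(Z>u)$ for $Z\in\{Y,J\}$ and $u\ge0$. Integrating this differential inequality gives
$$\mathbb E(Z-u)^+\le e^{-u/\rho}\,\mathbb EZ,\qquad\text{and hence}\qquad R\le\rho.\tag{16}$$

Let $\Phi$ be nondecreasing and zero on $(-\infty,0]$. Its *drift* is $\mathbb E\Phi(w+g-x)-\Phi(w)$. Suppose the drift is at most $c_+$ in the normal mode and at most $-c_-m$ in the saving mode, where $c_+,c_->0$. By (15), condition (4) holds with $V=R'\Phi/c_-$ and $\lambda=\lambda^\star+R'c_+/c_-$. Lemma 2 then gives
$$\frac{\bar A_B(E_{\max})}{\bar A^\star}\le1+\frac{R'c_+}{\lambda^\star c_-}+\frac6b.\tag{17}$$

**Step 2: the case $R\le\sqrt b$.** Take $\Phi(w)=(w^+)^2/2$. Since $\mathbb Eg^2\le2$, its drift is at most
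$$w(1-\mathbb Ex)+1+\mathbb Ex^2/2.$$
By (14) and (15), we may take $c_+=3\lambda^\star$ and $c_-=C-R'$. Therefore
$$\frac{\bar A_B(E_{\max})}{\bar A^\star}\le1+\frac{3R'}{C-R'}+\frac6b=1+o(1).\tag{18}$$

**Step 3: the case $R>\sqrt b$.** Now $R'=(1+o(1))R$. Define
$$\tau=\frac by,\qquad \sigma=\frac p2+\epsilon+\epsilon\ell\tau,\qquad d=\frac\sigma{\sigma+\ell\tau},\qquad \kappa=d\tau.$$
Then $\tau\ge\rho$ and $\epsilon/2\le d\le1$, so $\kappa\to\infty$. Let $\Psi$ and $\Phi$ vanish on $(-\infty,0]$. For $w\ge0$, set
$$\Psi(w)=w-\kappa\big(1-e^{-w/\kappa}\big),\qquad \Phi'(w)=\Psi(w)+\tau\Psi'(w).$$
The function $\Psi$ is nondecreasing and $1$-Lipschitz. The function $\Phi$ is convex, and for $w\ge0$ its right second derivative is
$$\Phi''(w)=1+\frac{\ell\tau}\sigma e^{-w/\kappa}\le\frac2\epsilon.$$

By (16), the density $\mathbb P(Z>u)/\mathbb EZ$ is stochastically smaller than the exponential density with mean $\tau$. Since $\Phi'$ is nondecreasing, for every real $v$,
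$$\mathbb E\int_0^Z\Phi'(v-u)\,du\ge\mathbb EZ\int_0^\infty\Phi'(v-u)\,\frac{e^{-u/\tau}}\tau\,du=\mathbb EZ\cdot\Psi(v).\tag{19}$$

In either mode, put $\zeta=g-\min\{x,j\}\ge-2$ and $Z=(x-j)^+$. Then
$$\Phi(w+g-x)\le\Phi(w+\zeta)-\int_0^Z\Phi'(w-2-u)\,du.$$
On $[w-2,\infty)$ we have $\Phi''\le e^{2/\kappa}\Phi''(w)$. By Taylor's theorem and (19), the drift is at most
$$\mathbb E\zeta\cdot\Phi'(w)+\tfrac12\mathbb E\zeta^2\,e^{2/\kappa}\Phi''(w)-\mathbb EZ\,\big(\Psi(w)-2\big).\tag{20}$$

*Normal mode.* Here $\mathbb E\zeta=\mathbb EZ=\ell$. Given the threshold and the measurement counts, $x$ is a nondecreasing function of $N$, and $N$ is independent of both. So $\operatorname{Cov}(g,\min\{x,j\})\ge0$. Also, $\mathbb E(1-x)^+=\mathbb E(x-1)^+\le\epsilon+\ell$. For large $b$, it follows that
$$\mathbb E\zeta^2\le p+\mathbb E\big(1-\min\{x,j\}\big)^2\le p+\epsilon^2+\mathbb E(1-x)^+\le p+2\epsilon+\ell\le2\sigma.$$
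Thus (20) is at most
$$\ell\tau\big(1-e^{-w/\kappa}\big)+2\ell+e^{2/\kappa}\big(\sigma+\ell\tau e^{-w/\kappa}\big)\le\big(e^{2/\kappa}+2/\tau\big)(\sigma+\ell\tau).$$
We may take $c_+=(1+o(1))(\sigma+\ell\tau)$.

*Saving mode.* Here $\mathbb E\zeta=-\epsilon$ and $\mathbb E\zeta^2\le2$. Since $\Phi'\ge\Psi$, for large $b$ the bound (20) is at most
$$-\epsilon\Psi(w)+4/\epsilon-\mathbb EJ\,\big(\Psi(w)-2\big)\le-m\big(\Psi(C)-4/\epsilon^2\big).$$
Now $\Psi(C)\ge\Psi(b)-2\sqrt b$ and $\Psi(b)=\tau G_d$, where
$$G_d=y-d\big(1-e^{-y/d}\big)\ge G(y)>0.$$
We may take $c_-=(1-o(1))\tau G_d$.

**Step 4: the constant.** Let $\chi(t)=1/(1-e^{-t})-1/t$ for $t>0$. This function is positive. It is increasing, because $\chi'(t)=t^{-2}-(2\sinh(t/2))^{-2}>0$. A direct calculation gives
$$\frac1{G_d}-\frac1y=\frac d{y^2\chi(y/d)}\le\frac d{y^2\chi(y)}=d\Big(\frac1{G(y)}-\frac1y\Big).$$
By the definition of $d$, this says that
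$$\frac{\sigma+\ell\tau}{G_d}\le\frac\sigma{G(y)}+\frac{\ell\tau}y.$$
Using $R\le\tau$ and then (14),
$$\begin{aligned}\frac{R'c_+}{c_-}&\le(1+o(1))\Big(\frac{p/2+\epsilon+\epsilon R\ell}{G(y)}+\frac{R\ell}y\Big)\\&\le(1+o(1))\Big(\max\Big\{\frac p{G(y)},\frac1y\Big\}+\frac{2\epsilon}{G(y)}\Big)\lambda^\star.\end{aligned}$$
Insert this into (17) and combine it with (18). Letting $b\to\infty$ and then $\epsilon\to0$ proves Theorem 3. ∎

**Proof of Theorem 5.** For constant $D$, a binding budget means $\mu\ge1/(sF(h_L))$, that is, $\rho\le1$. Apply Steps 1 and 2 with $y=\epsilon=1$. By (16), $R'\le4$. So (18) bounds the ratio by
$$1+\frac{12}{b-2\sqrt b-4}+\frac6b,$$
which is at most $1+19/b$ once $b$ exceeds an absolute constant. ∎

## Appendix G: Proof of Theorem 4

Assume the budget binds. If $(1+\gamma)E_{\max}\ge1$, then (1) imposes no restriction and the claim is immediate.

Otherwise we apply Lemma 2 with $(1+\gamma)E_{\max}$ in place of $E_{\max}$. Its parameters become $\mu'=\mu/(1+\gamma)$ and $\rho'=(1+\gamma)\rho$. Let $x^\star$ be the cycle length of the optimal mixture in Lemma 1, in units of $\mu'$. Then $\mathbb Ex^\star=1+\gamma$ and
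$$\bar A^\star-\frac12=\mu'\,\frac{\mathbb E(x^\star)^2}{2(1+\gamma)}\ge\frac{\mu'}2.$$

Choose $0<\epsilon<\min\{1,\gamma\}$ with $(1+\gamma)/(\gamma-\epsilon)<K$, and put $j=1+\epsilon$. For every $w$, draw a threshold from the optimal mixture, and raise it to $\lfloor j\mu'\rfloor+1$ if it is smaller.

The two thresholds of the mixture are consecutive. So either nothing changes, or both end up equal to $\lfloor j\mu'\rfloor+1$. In both cases the new length $x$ has the law of $x^\star$ given $x^\star>j$. Thus (4) holds with $V=0$ and
$$\lambda=\frac{\mathbb E[(x^\star)^2;\,x^\star>j]}{2\,\mathbb E[x^\star;\,x^\star>j]}\le\frac{\mathbb E(x^\star)^2}{2(\gamma-\epsilon)}.$$

Take $H=C=b/3$. If $b\ge c\ln(2+\rho)$ with $c$ large enough, then all thresholds are at most $b\mu'$, and (5) holds with $\rho'$ in place of $\rho$. Lemma 2 gives
$$\frac{\bar A_B((1+\gamma)E_{\max})}{\bar A^\star}\le\frac{1+\gamma}{\gamma-\epsilon}+\frac6b.$$
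This is at most $K$ when $c$ is large enough. ∎
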